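\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}

\title{On the Service Capacity Region of MDS Coded Content Stored in Chunks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $K$ files are stored on $N\ge 2K$ nodes with a systematic MDS code, the set of request rates that the system can serve is known exactly. It is governed by one number: a request that overflows its systematic node consumes $K$ times the capacity of a direct download. That result assumes that a node sends all of its content or nothing. In this paper, we let each node consist of $\ell$ chunks and seek the largest service capacity region of any systematic MDS code. We prove an outer bound in which $K$ is replaced by $1+(K-1)/\ell$. A linear code over a large field attains this bound whenever $N-K\ge\min(\ell+1,40)(K+\ell-1)$, and no code attains it when $N-K<K+\ell-1$. The result holds for every $\ell$, including the range in which linear minimum storage regenerating codes with $\ell$ chunks do not exist. For $\ell\ge4$ and $N-K\ge240(K+\ell-1)$, the nodes only need to read and forward stored chunks. When $\ell$ is unrestricted, we determine the largest region at every code rate.
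\end{abstract}

\section{Introduction}
\label{sec:intro}

The parity nodes that protect a storage system against failures can also absorb demand for popular files. Akta\c{s} et al.~\cite{source} measured this benefit by the \emph{service capacity region}, the set of request rates $(\lambda_1,\dots,\lambda_K)$ that $N$ nodes of service rate $\mu$ can sustain. They proved that for $N\ge2K$, the region of a systematic $(N,K)$ maximum distance separable (MDS) code is given by
\begin{equation}
\sum_{i=1}^K\big(\min(\lambda_i,\mu)+K(\lambda_i-\mu)^+\big)\le N\mu ,
\label{eq:scalar}
\end{equation}
where $(x)^+=\max(0,x)$. The factor $K$ is the price of a request that its systematic node cannot take. For large $K$, it leaves the parity nodes with little to contribute.

The region has since been studied for hybrids of replication and coding~\cite{anderson}, through fractional matchings and finite geometry~\cite{survey}, and as a polytope~\cite{polytope}. For MDS codes, Ly and Soljanin~\cite{ly} extended \eqref{eq:scalar} to generator matrices with $s$ systematic columns when $N\ge K+s$. More recent work bounds partial sums of the rates~\cite{yadav} and finds non-systematic generator matrices with small recovering sets~\cite{oval}. In these papers the content of a node is indivisible, and \eqref{eq:scalar} is then an outer bound for every systematic MDS code.

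Work on node repair takes a finer view. Each node holds $\ell$ chunks, and a lost node is rebuilt from parts of the others~\cite{dimakis}. A minimum storage regenerating (MSR) code with one chunk per helper rebuilds a node from \emph{any} $K+\ell-1$ other nodes. Such codes exist for $\ell\ge K-1$~\cite{pm}, but linear ones do not exist for $2\le\ell<K-2$~\cite{miser}. Other constructions use much larger $\ell$~\cite{yebarg}, or keep $\ell$ small and download more than the minimum~\cite{piggyback,gr}. To our knowledge, the service capacity region of codes with chunks has not been determined.

In this paper, we extend the theorem of~\cite{source} from $\ell=1$ to every $\ell$. We show that the region of any systematic MDS code, linear or not, satisfies \eqref{eq:scalar} with the factor $K$ replaced by
\[
\kappa=1+\frac{K-1}{\ell}.
\]
Our main result is that one linear code, over a sufficiently large field, serves this entire region when
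\[
N-K\ge\min(\ell+1,40)\,(K+\ell-1).
\]
Its region therefore contains that of every other systematic MDS code with the same $N$, $K$ and $\ell$, and for $\ell\ge2$ it is strictly larger than \eqref{eq:scalar}. Two chunks already lower the price from $K$ to $(K+1)/2$. The length condition is optimal up to a constant factor, since $N-K\ge K+\ell-1$ is necessary. The necessary condition is also sufficient when $\ell=1$, which is the theorem of~\cite{source}, and when $\ell\ge K-1$. For the remaining lengths with $N-K\ge K+\ell-1$, we find the largest total request rate, but not the whole region. With no limit on $\ell$, we find the whole region for all $N>K$.

The difficulty lies in the range where MSR codes are unavailable. Giving each file a few cheap recovering sets does not suffice. To meet the bound, the cheap sets of each file must be able to use up \emph{all} spare capacity. This includes the capacity of lightly loaded systematic nodes, and which nodes these are depends on the demand.

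Our codes build on known ideas: piggybacking~\cite{piggyback}, interference alignment along one direction per file~\cite{miser}, the use of a sum of chunks as an extra direction~\cite{wtb}, and small perturbations that preserve the MDS property, as in~\cite{gr}. What we add is a scheduling condition that guarantees the full region, and two ways to meet it with $O(K+\ell)$ parity nodes. In the first, a parity node carries piggybacks in $\ell$ directions and still has a direction free of them. In the second, two files place their piggybacks on the same stored chunks without interfering with each other.

{\it Organization:} Section~\ref{sec:problem} defines the model, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:mds} proves the outer bound and constructs the codes that attain it. Section~\ref{sec:short} treats shorter codes and unrestricted $\ell$.

\section{Problem Formulation}
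\label{sec:problem}

Let $N>K\ge2$ and $\ell\ge1$, and write $[K]=\{1,\dots,K\}$. A \emph{chunk} is a symbol of a finite alphabet $\F$ with $|\F|\ge2$, and it is the smallest unit that a node can send. File $f_i=(f_{i,1},\dots,f_{i,\ell})$ consists of $\ell$ chunks. Node $j$ stores a function $y_j\in\F^\ell$ of the files. An \emph{$(N,K,\ell)$ code} is such a scheme that is systematic ($y_i=f_i$ for $i\in[K]$) and MDS (any $K$ nodes determine all files). Nodes $K+1,\dots,N$ are the parity nodes. Throughout,
\[
M=N-K,\qquad d=K+\ell-1,\qquad \kappa=d/\ell .
\]

A vector $\bb\in\{0,\dots,\ell\}^N$ is a \emph{download pattern} for $f_i$ if there are maps $\varphi_j:\F^\ell\to\F^{\beta_j}$ such that $\varphi_1(y_1),\dots,\varphi_N(y_N)$ determine $f_i$. The pattern is \emph{read-only} if each $\varphi_j$ can be taken to select $\beta_j$ of the stored chunks. As in~\cite{source}, the capacity used at a node is proportional to the amount of data downloaded from it, and each node can deliver $\mu>0$ whole files per unit time.

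\begin{defn}[Service Capacity Region]
The service capacity region of a code is the set of vectors $(\lambda_1,\dots,\lambda_K)$ for which there are rates $\lambda_{i,\bb}\ge0$, indexed by the files and their download patterns, with
\begin{align*}
\sum_{\bb}\lambda_{i,\bb}&=\lambda_i, && 1\le i\le K,\\
\sum_{i,\bb}\lambda_{i,\bb}\,\beta_j/\ell&\le\mu, && 1\le j\le N .
\end{align*}
The \emph{read-only region} is defined in the same way, using only read-only patterns.
\end{defn}

For $\ell=1$, both regions coincide with the one in~\cite{source}. We call a set $D$ of $d$ nodes with $i\notin D$ \emph{thin} for $f_i$ if one chunk from each node of $D$ recovers $f_i$. A request served by a thin set uses $d/\ell=\kappa$ units of capacity in total.

\section{Examples of Service Capacity Regions}
\label{sec:examples}

\subsection{Two Files on Four Nodes}
For a $(4,2)$ MDS code with $\ell=1$, the region \eqref{eq:scalar} has the corners $(2.5\mu,0)$, $(2\mu,\mu)$, $(\mu,2\mu)$ and $(0,2.5\mu)$. Now split the files $a$ and $b$ in two, and take the following well-known binary MDS code, with one column per node:
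\[
\begin{array}{c|c|c|c}
a_1&b_1&a_1+b_1&a_2+b_1\\
a_2&b_2&a_2+b_2&a_1+a_2+b_2
\end{array}
\]
File $a$ is recovered from $b_1$, $a_1+b_1$ and $a_2+b_1$. File $b$ is recovered from $a_2$, $a_2+b_2$ and $a_2+b_1$. Either file can thus be served at rate $\mu$ by its own node and at rate $2\mu$ by the other three. By time sharing, the code serves the triangle $\lambda_a+\lambda_b\le3\mu$. Theorem~\ref{thm:outer} shows that no $(4,2,\ell)$ code serves more.

\subsection{Nine Files on Thirty-Nine Nodes}
Let $K=9$ and $N=39$. With $\ell=1$, a single file can be served at rate at most $(1+38/9)\mu\approx5.2\mu$, and the total rate is at most $(9+30/9)\mu\approx12.3\mu$. With $\ell=2$, we have $\kappa=5$ and $M=3d$. No linear MSR code has these parameters~\cite{miser}. Theorem~\ref{thm:main} nevertheless gives a code for which the two rates are $8.6\mu$ and $15\mu$, with the same storage and the same fault tolerance.

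\section{$(N,K,\ell)$ Systematic MDS Coded Systems}
\label{sec:mds}

\subsection{Outer Bound on the Rate Region}

Let $\cR_\ell$ be the set of nonnegative vectors that satisfy
\begin{equation}
\sum_{i=1}^K\big(\min(\lambda_i,\mu)+\kappa(\lambda_i-\mu)^+\big)\le N\mu .
\label{eq:outer}
\end{equation}

\begin{thm}[Outer Bound]
\label{thm:outer}
The service capacity region of every $(N,K,\ell)$ code lies in $\cR_\ell$. Its points also satisfy
\begin{equation}
\sum_{i\in I}\lambda_i\le(M+1)\mu\quad\text{for } I\subseteq[K],\ |I|\le M+1 .
\label{eq:cut}
\end{equation}
\end{thm}

\begin{proof}
We start from the usual cut-set argument; see~\cite{dimakis}, and~\cite{flexible} for unequal downloads. Let $\bb$ be a pattern for $f_i$, and let $S$ be a set of $K-1$ nodes with $i\notin S$. The files are in bijection with the contents of $S\cup\{i\}$. Hence $f_i$ takes all $|\F|^\ell$ values while the contents of $S$ stay fixed, and so
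\begin{equation}
\sum_{j\notin S}\beta_j\ge\ell .
\label{eq:cutset}
\end{equation}
Given $I$ as in \eqref{eq:cut}, choose $S$ disjoint from $I$. Each request for a file in $I$ uses at least one unit of capacity on the $M+1$ nodes outside $S$. This proves \eqref{eq:cut}.

Next we claim that every pattern for $f_i$ satisfies
\begin{equation}
\sum_j\beta_j\ge\beta_i+\kappa(\ell-\beta_i).
\label{eq:cost}
\end{equation}
This is clear if $\beta_i=\ell$. Otherwise, let $S$ index the $K-1$ largest entries $\beta_j$ with $j\ne i$. By \eqref{eq:cutset}, the entries outside $S\cup\{i\}$ add up to at least $\ell-\beta_i\ge1$. One of them is positive, so every entry in $S$ is at least $1$. Thus $\sum_j\beta_j\ge\ell+K-1$, which implies \eqref{eq:cost}.

Let $s_i\le\min(\lambda_i,\mu)$ be the load that requests for $f_i$ place on node $i$. By \eqref{eq:cost}, their total load is at least
\[
s_i+\kappa(\lambda_i-s_i)\ge\min(\lambda_i,\mu)+\kappa(\lambda_i-\mu)^+ .
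\]
Summing over $i$ gives \eqref{eq:outer}.
\end{proof}

\subsection{Achievable Region Matches Outer Bound}

\begin{thm}
\label{thm:main}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $M\ge d$, and either $\ell=1$ or $\ell\ge K-1$;
\item[(b)] $M\ge(\ell+1)d$;
\item[(c)] $M\ge40d$.
\end{itemize}
Then over every sufficiently large finite field there is a linear $(N,K,\ell)$ code whose service capacity region is $\cR_\ell$. If $M<d$, no $(N,K,\ell)$ code has region $\cR_\ell$.
\end{thm}

\begin{thm}
\label{thm:read}
Suppose that $\ell\ge4$ and $M\ge6\ell d$, or that $\ell\ge40$ and $M\ge40d$. Then over every sufficiently large finite field there is a linear $(N,K,\ell)$ code whose read-only region is $\cR_\ell$. In particular, this holds if $\ell\ge4$ and $M\ge240d$.
\end{thm}

Case (a) can also be derived from~\cite{source} and the MSR codes of~\cite{pm}. The substance of Theorem~\ref{thm:main} is in (b) and (c).

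\begin{proof}[Proof that $M\ge d$ is necessary]
Let $M<d$. The vector $(\mu+M\mu/\kappa,\mu,\dots,\mu)$ lies in $\cR_\ell$. If $M+1\le K$, its first $M+1$ entries violate \eqref{eq:cut}. Otherwise \eqref{eq:cut} applies to $I=[K]$, and it is violated because
\[
K+M/\kappa=K+M-(K-1)M/d>M+1 .\qedhere
\]
\end{proof}

For achievability, we first isolate what the scheduler needs from the code.

\begin{defn}[Pool]
A \emph{pool} for $f_i$ is a set $H$ of at least $d$ parity nodes, together with a subset $H^*\subseteq H$ of \emph{marked} nodes, with the following property. Every set $D\subseteq H\cup([K]\setminus\{i\})$ with $|D|=d$ and $|D\cap H^*|\ge\ell-1$ is thin for $f_i$. The \emph{slack} of the pool is
\[
\sigma(H)=d\,|H^*|-(\ell-1)|H| .
\]
\end{defn}

The slack measures how many more marked nodes a pool has than it needs for itself. The surplus lets it bring idle systematic nodes into service.

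\begin{lem}
\label{lem:schedule}
Suppose that, for each $i$, the parity nodes can be partitioned into thin sets for $f_i$ and one or more pools for $f_i$. Suppose also that the slacks of these pools are nonnegative and add up to at least $(\ell-1)(K-1)$. Then the service capacity region is $\cR_\ell$. If all the thin sets involved are read-only, so is the allocation, and the read-only region is $\cR_\ell$.
\end{lem}

\begin{proof}
Take $\lambda\in\cR_\ell$. As in the water-filling algorithm of~\cite{source}, first serve rate $\min(\lambda_i,\mu)$ at node $i$. The spare capacity is $r_j=(\mu-\lambda_j)^+$ for $j\le K$ and $r_j=\mu$ for $j>K$. Write $|z|$ for the sum of the entries of a vector $z$. Then \eqref{eq:outer} says that
\begin{equation}
\kappa\sum_i(\lambda_i-\mu)^+\le|r| .
\label{eq:spare}
\end{equation}
Fix $i$ with $\lambda_i>\mu$, so that $r_i=0$. We claim that $r$ is a nonnegative combination of indicator vectors of thin sets for $f_i$.

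Each thin set in the partition gets coefficient $\mu$. Choose numbers $\alpha_H\ge0$, one per pool, with sum $1$ and $\alpha_H(\ell-1)(K-1)\le\sigma(H)$. For a pool $H$, let $z$ equal $\mu$ on $H$, equal $\alpha_Hr_j$ at each $j\in[K]$, and vanish elsewhere. It suffices to decompose each such $z$. We have
\[
\mu d\le|z|\le\mu\big(|H|+\alpha_H(K-1)\big).
\]
Since $d|H^*|=(\ell-1)|H|+\sigma(H)$, the vector $v=dz/|z|$ satisfies
\[
0\le v_j\le1,\qquad |v|=d,\qquad \sum_{j\in H^*}v_j\ge\ell-1 .
\]
We now use Madow's sampling scheme. Tile $[0,d)$ by half-open intervals of lengths $v_j$, with the marked nodes first. Draw $u$ uniformly from $[0,1)$, and let $D$ consist of the nodes whose intervals contain one of $u,u+1,\dots,u+d-1$. Then $D$ has $d$ nodes, at least $\ell-1$ of them marked, so it is thin. Node $j$ belongs to $D$ with probability $v_j$. This proves the claim.

The coefficients in the decomposition of $r$ add up to $|r|/d$. Sending requests to each thin set at $\ell$ times its coefficient serves $f_i$ at rate $|r|/\kappa$ and creates load exactly $r$. Scale this allocation by $\kappa(\lambda_i-\mu)/|r|$ to serve the overflow of $f_i$. By \eqref{eq:spare}, the scale factors of all overflowing files add up to at most $1$, so no node is overloaded. The reverse inclusion is Theorem~\ref{thm:outer}.
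\end{proof}

For $\ell=1$, the parity nodes of any MDS code with $M\ge K$ form a pool with $H^*=\emptyset$ and slack $0$. This recovers the theorem of~\cite{source}. We assume $\ell\ge2$ in the rest of this section.

Both constructions below start from a systematic linear MDS code $C\subseteq\F^N$ of dimension $K$, whose $p$-th symbol is $\sum_jg_{p,j}x_j$ for the message $x$. We encode each of the $\ell$ chunk positions with $C$ and add terms that depend linearly on free parameters. The MDS property is the nonvanishing of finitely many determinants. These are nonzero polynomials in the parameters, because the code is MDS when all parameters are zero. Each thin set that we need will contribute one more determinant. The number and degrees of these polynomials are bounded in terms of $N$ and $\ell$. So if each is a nonzero polynomial and $\F$ is large enough, some choice of parameters makes all of them nonzero at once.

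\subsection{$M\ge(\ell+1)d$: Reserving Directions}

Extend each file by a checksum $f_{i,0}=-\sum_{s=1}^\ell f_{i,s}$. Any $\ell$ of the chunks $f_{i,t}$, $t\in\Z_{\ell+1}$, determine $f_i$. We call the indices $t\in\Z_{\ell+1}$ \emph{directions}. Each parity node may \emph{reserve} directions for files, with at most one file per direction and at most one direction per file. A direction that is not reserved at a node is \emph{clean} there.

\begin{lem}
\label{lem:directions}
For any choice of reservations, over every sufficiently large field there is a linear $(N,K,\ell)$ code with the following property for all $i$ and $t$. Let $D$ be a set of $d$ nodes with $i\notin D$. Suppose that at each parity node of $D$, direction $t$ is clean or reserved for $f_i$, and that at least $\ell-1$ of these nodes reserve it for $f_i$. Then $D$ is thin for $f_i$, and it is read-only if $t\ne0$.
\end{lem}

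\begin{proof}
If node $p$ reserves direction $\tau$ for $f_j$, introduce parameters $\theta_{p,j,t}$ for $t\ne\tau$, and put
\[
z_{p,j,t}=\theta_{p,j,t}f_{j,t}\ \ (t\ne\tau),\qquad
z_{p,j,\tau}=-\sum_{t\ne\tau}z_{p,j,t}.
\]
If $p$ reserves nothing for $f_j$, put $z_{p,j,t}=0$. Define
\[
y_{p,t}=\sum_{j=1}^K\big(g_{p,j}f_{j,t}+z_{p,j,t}\big),\qquad t\in\Z_{\ell+1}.
\]
These $\ell+1$ symbols add up to zero. Node $p$ stores $y_{p,1},\dots,y_{p,\ell}$ and can compute $y_{p,0}$.

Let each parity node $p\in D$ send $y_{p,t}$, and let each systematic node $j\in D$ send $f_{j,t}$. No node of $D$ reserves $t$ for a file other than $f_i$. Hence the $d$ answers are linear forms in $d$ unknowns, namely the $\ell$ chunks of $f_i$ and the symbols $f_{j,t}$ with $j\ne i$.

It remains to show that their determinant is a nonzero polynomial. Pick $\ell-1$ directions $s\ne t$, and for each of them a different node $p_s\in D$ that reserves $t$ for $f_i$. Set $\theta_{p_s,i,s}=1$, and set all other parameters to zero. The other $K$ nodes of $D$ send $K$ symbols of the codeword of $C$ with message $(f_{1,t},\dots,f_{K,t})$, which determine that codeword. Node $p_s$ then reveals $f_{i,s}$. All $d$ unknowns are determined.
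\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\ell\ge K-1$. At every parity node, reserve direction $i\bmod(\ell+1)$ for $f_i$, for each $i\in[K]$. For each file, the $M$ parity nodes form one pool with all nodes marked. Its slack is $KM\ge(\ell-1)(K-1)$, so Lemma~\ref{lem:schedule} applies. If $\ell\ge K$, direction $0$ is never downloaded, and the read-only region is $\cR_\ell$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By (a), we may assume $2\le\ell\le K-2$. Write $M=(\ell+1)d+E$.

Label $(\ell+1)d$ parity nodes by $(t,a)\in\Z_{\ell+1}\times[d]$. For $a\le K$ and $1\le\delta\le\ell$, node $(t,a)$ reserves direction $t+\delta$ for the file with index $a+\delta$ modulo $K$. Nodes with $a>K$ reserve nothing. Direction $t$ is thus clean at every node $(t,a)$.

Each of the $E$ remaining nodes keeps one direction clean. Spread these choices evenly, so that the number $E_t$ of such nodes with clean direction $t$ satisfies $(\ell+1)E_t\le E+\ell$. Each of these nodes reserves its other $\ell$ directions. We choose the files so that, among the $E$ nodes, every file receives
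\begin{itemize}
\item at least $\lfloor(E-E_t)/K\rfloor$ reservations in each direction $t$;
\item at least $\lfloor\ell E/K\rfloor$ reservations in all.
\end{itemize}
This is a standard balanced edge coloring. Form the bipartite graph that joins each of the $E$ nodes to its $\ell$ reserved directions. Split direction $t$ into $\lfloor(E-E_t)/K\rfloor$ vertices of degree $K$ and one vertex of smaller degree. By K\H{o}nig's theorem, the edges have a proper coloring with the $K$ files as colors. Every vertex of degree $K$ sees all colors, which gives the first property. While two color classes differ in size by at least two, swap their colors along an alternating path that has more edges of the larger class. This keeps the coloring proper and ends with the second property.

Fix $i$. Put each parity node into $H_t$ as a marked node if it reserves $t$ for $f_i$. If it reserves nothing for $f_i$, put it into $H_t$ as an unmarked node, where $t$ is its first coordinate or, for the last $E$ nodes, its clean direction. This partitions the parity nodes into sets $H_t$, $t\in\Z_{\ell+1}$.

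Among the labeled nodes, $H_t$ contains $\ell$ marked nodes, namely $(t-\delta,i-\delta)$ for $1\le\delta\le\ell$, with the second coordinate taken modulo $K$ in $[K]$. It also contains the $d-\ell$ nodes $(t,a)$ that reserve nothing for $f_i$. Hence $|H_t|\ge d$, and $H_t$ is a pool by Lemma~\ref{lem:directions}.

Suppose that $H_t$ has $x$ marked nodes among the last $E$. Then $|H_t|\le d+x+E_t$ and $Kx\ge E-E_t-K+1$. Therefore
\begin{align*}
\sigma(H_t)&\ge d(\ell+x)-(\ell-1)(d+x+E_t)\\
&=d+Kx-(\ell-1)E_t\ \ge\ E+\ell-\ell E_t\ \ge\ 0 .
\end{align*}
The total number of marked nodes is at least $\ell(\ell+1)+\ell E/K-1$. Using $d\ge K$, we get
\[
\sum_t\sigma(H_t)\ge d\ell(\ell+1)+\ell E-d-(\ell-1)M=d\ell+E .
\]
This exceeds $(\ell-1)(K-1)$, so Lemma~\ref{lem:schedule} applies.
\end{proof}

\subsection{$M\ge40d$: Sharing Piggybacks}

The preceding code needs about $d$ clean nodes in each of $\ell+1$ directions. To remove this factor of $\ell$, we keep each node clean in a constant fraction of its chunks. Fewer chunks are then available for piggybacks, so we let two files share them. The shared nodes are arranged in rows and columns. One file is decoded along rows and its partner along columns. On each thin set of one file, the piggybacks of the other look like a codeword of $C$, and so they cost no extra download.

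\begin{lem}
\label{lem:share}
Let $3\le m\le\ell\le K-1$, and put
\[
L=\lfloor M/m\rfloor,\quad B=\lfloor\ell/m\rfloor,\quad x=L/d,\quad n=\lfloor x\rfloor-1 .
\]
Let $e$ be an integer with $1\le e\le\ell$ and $(n-1)e\ge\ell$. Put
\[
q=\big\lceil(\ell-1)(x-n+1/m)\big\rceil,\qquad w=n(\ell+e)+2q .
\]
If $w\le2B(m-1)x$, then over every sufficiently large field there is a linear $(N,K,\ell)$ code with read-only region $\cR_\ell$.
\end{lem}

\begin{proof}
Let $\pi=L-nd=(x-n)d$, so that $\pi\ge d$. We have $q\le\pi$, because $\ell-1\le d/2$, $1/m\le x-n$, and $\pi$ is an integer. Also $\ell+e\le d$.

\emph{Step 1: Placing the piggybacks.}
Label $mL$ parity nodes by $(t,a)\in\Z_m\times\Z_L$, and call those with first coordinate $t$ \emph{class $t$}. Fewer than $m$ parity nodes remain unlabeled. Label $mB$ of the $\ell$ chunk positions by $(t,b)\in\Z_m\times[B]$. For integers $0\le k<(m-1)L$, let
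\[
\nu_t(k)=\big(t+1+\lfloor k/L\rfloor,\ k\bmod L\big).
\]
For fixed $t$, this enumerates the labeled nodes outside class $t$.

Group the files into $\lceil K/2\rceil$ pairs, and write $i'$ for the partner of $i$. If $K$ is odd, one file has no partner, and all references to its partner are to be omitted. Give each pair a value $b\in[B]$ and an interval of $w$ consecutive integers in $[0,(m-1)L)$. Pairs with the same $b$ must receive disjoint intervals. There is room for this, since
\[
B\Big\lfloor\frac{(m-1)L}{w}\Big\rfloor\ge\frac{B(m-1)xd}{w}-B\ge\frac d2-B\ge\frac K2 .
\]
The last step uses $B\le\ell/3\le(\ell-1)/2$.

Cut the interval of a pair $\{i,i'\}$ into three consecutive parts of lengths $q$, $n(\ell+e)$ and $q$. For each $t\in\Z_m$, denote their images under $\nu_t$ by
\[
Q_{i,t},\qquad Y_{i,t}=Y_{i',t},\qquad Q_{i',t}.
\]
Partition the middle set into $n$ runs of $\ell+e$ consecutive elements, called $Y_{i,t,h}$ for $h\in[n]$. Partition it also by the residue of $k$ modulo $n$, into sets $Y_{i',t,h}$ for $h\in[n]$. All these sets have size $\ell+e$. Since $\ell+e\le ne$,
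\begin{equation}
|Y_{i,t,h}\cap Y_{i',t,h'}|\le e\qquad\text{for all }h,h' .
\label{eq:cells}
\end{equation}

\emph{Step 2: The partition for each file.}
Fix any file $i$. We have $Q_{i,t}\cup Y_{i,t}=\nu_t(J)$ for an interval $J$ that does not depend on $t$. Its length is $n(\ell+e)+q\le nd+\pi=L$, so its elements are distinct modulo $L$. As $t$ varies, the sets $\nu_t(J)$ therefore partition $\Z_m\times(J\bmod L)$. Each class has
\[
L-|J|=n(K-1-e)+(\pi-q)
\]
other nodes. Split these nodes of class $t$ into $n$ sets $Z_{i,t,h}$ of size $K-1-e$ and one set $W_{i,t}$ of size $\pi-q$. Add the unlabeled parity nodes to the sets $W_{i,t}$, at most one to each. The parity nodes are now partitioned into the sets
\[
D_{i,t,h}=Y_{i,t,h}\cup Z_{i,t,h}\quad\text{and}\quad H_{i,t}=Q_{i,t}\cup W_{i,t}.
\]
Here $|D_{i,t,h}|=d$ and $d\le|H_{i,t}|\le\pi+1$. Mark the nodes of $Q_{i,t}$ in $H_{i,t}$. Since $m\le\ell$,
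\begin{align*}
\sigma(H_{i,t})&\ge dq-(\ell-1)(\pi+1)\\
&\ge(\ell-1)\Big(\frac dm-1\Big)\ge\frac{(\ell-1)(K-1)}{m}.
\end{align*}
By Lemma~\ref{lem:schedule}, it remains to find a code for which each $D_{i,t,h}$ is a thin set and each $H_{i,t}$ is a pool for $f_i$, using read-only downloads.

\emph{Step 3: The code.}
Let $V_{i,t}$ be the space of vectors $v\in\F^N$ such that
\begin{itemize}
\item $v$ vanishes outside $Q_{i,t}\cup Y_{i,t}$;
\item for each $h\in[n]$, $v$ agrees on $D_{i',t,h}\cup\{i'\}$ with some codeword of $C$.
\end{itemize}
Let $c^{(s)}\in C$ be the codeword with message $(f_{1,s},\dots,f_{K,s})$. In an unlabeled chunk position $s$, the $N$ nodes store $c^{(s)}$. In position $s=(t,b)$, they store
\[
y^{(s)}=c^{(s)}+\sum_{i}\ \sum_{s'\ne s}f_{i,s'}\,v_{i,t,s'} ,
\]
where $i$ runs over the files whose pair has the value $b$, and $v_{i,t,s'}\in V_{i,t}$. The parameters of the code are the coordinates of these vectors in fixed bases of the spaces $V_{i,t}$. The vectors vanish on $[K]$, so the code is systematic.

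\emph{Step 4: Decoding.}
Fix $i$ and $t$. Let $s=(t,b)$, where $b$ is the value of the pair containing $i$. Let $D$ be either one of the sets $D_{i,t,h}$, or a $d$-subset of $H_{i,t}\cup([K]\setminus\{i\})$ with at least $\ell-1$ nodes in $Q_{i,t}$. Each node of $D$ reads and sends its chunk $s$.

The vectors of all other pairs in $y^{(s)}$ vanish on $D\cup\{i\}$. The vectors of $i'$ agree on $D\cup\{i\}$ with codewords of $C$. In the first case this is the definition of $V_{i',t}$, and in the second case they vanish there. Hence there is a codeword $c\in C$ such that
\begin{equation}
y^{(s)}=c+\sum_{s'\ne s}f_{i,s'}\,v_{i,t,s'}\quad\text{on }D\cup\{i\}.
\label{eq:decode}
\end{equation}
Coordinate $i$ of \eqref{eq:decode} gives $c_i=f_{i,s}$. On $D$, \eqref{eq:decode} is a system of $d$ linear equations in $c$ and the $\ell-1$ chunks $f_{i,s'}$, which make $d$ unknowns in all. If the system is nonsingular, it yields all of $f_i$.

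To see that its determinant is a nonzero polynomial, we show that suitable unit vectors on $D$ are restrictions of vectors in $V_{i,t}$. In the second case, every vector supported on $Q_{i,t}$ lies in $V_{i,t}$. In the first case, prescribe arbitrary values on $Y_{i,t,h}$. For each $h'$, choose a codeword that vanishes on the $K-e$ coordinates $Z_{i',t,h'}\cup\{i'\}$ and takes the prescribed values on $Y_{i,t,h}\cap Y_{i',t,h'}$. Such a codeword exists by \eqref{eq:cells}, as any $K$ coordinates of $C$ can be chosen freely. Let $v$ equal this codeword on $Y_{i',t,h'}$, for each $h'$, and let $v$ vanish outside $Y_{i,t}$. Then $v\in V_{i,t}$, it takes the prescribed values on $Y_{i,t,h}$, and it vanishes on $Z_{i,t,h}$.

In either case, we can thus choose the $\ell-1$ vectors $v_{i,t,s'}$ to restrict to distinct unit vectors on $D$. For this choice, the other $K$ coordinates of $D$ determine $c$, and the remaining $\ell-1$ then determine the chunks $f_{i,s'}$. The system is nonsingular, as required.
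\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:read}]
If $\ell\ge K$, use the code in the proof of Theorem~\ref{thm:main}(a). Otherwise we apply Lemma~\ref{lem:share}. Write $\xi=x-n\in[1,2)$.

Let $\ell\ge4$ and $M\ge6\ell d$. Take $m=\ell$ and $e=\ell-3$. Then $B=1$, $n\ge5$, and $(n-1)e\ge4(\ell-3)\ge\ell$. Since $q<(\ell-1)\xi+2$,
\[
w<n(2\ell-3)+2(\ell-1)\xi+4=2(\ell-1)x-n+4 .
\]
This is less than $2B(m-1)x$.

Let $\ell\ge40$ and $M\ge40d$. Take $m=4$ and $e=\lceil\ell/(n-1)\rceil$. Then $x\ge10$ and $n\ge9$, so $ne<9\ell/8+x$. Also $q<\ell(\xi+1/4)$. Therefore
\begin{align*}
w&<(\ell+1)x+\ell\Big(\xi+\frac{13}{8}\Big)<(\ell+1)x+\frac{29\ell}{8}\\
&\le\Big(\frac{109\ell}{80}+1\Big)x\le\frac32(\ell-3)x\le6Bx ,
\end{align*}
where the fourth inequality is equivalent to $\ell\ge40$.

The last statement follows because $6\ell\le240$ for $\ell\le40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
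Use part (b) if $\ell\le39$, and Theorem~\ref{thm:read} if $\ell\ge40$.
\end{proof}

\section{Shorter Codes}
\label{sec:short}

\subsection{$M\ge d$: The Largest Total Rate}

For $2\le\ell\le K-2$, Theorem~\ref{thm:main} leaves a constant-factor range of lengths open. In that range, an explicit code still attains the part of the outer bound where all systematic nodes are busy. It uses interpolation in the manner of the repair schemes of~\cite{yebarg,tyb}.

\begin{thm}
\label{thm:sum}
Let $M\ge d$. Over every field with at least $K\ell+M$ elements, there is a linear $(N,K,\ell)$ code that serves every $\lambda\in\cR_\ell$ with $\min_i\lambda_i\ge\mu$, and every point of $\frac MN\cR_\ell$. The largest total rate $\sum_i\lambda_i$ served by any $(N,K,\ell)$ code is exactly $(K+M/\kappa)\mu$.
\end{thm}

\begin{proof}
Choose distinct field elements $\omega_{i,s}$ for $i\in[K]$ and $s\in[\ell]$, and $\omega_p$ for each parity node $p$. Let $P_s$ be the polynomial of degree less than $K$ with $P_s(\omega_{i,s})=f_{i,s}$ for all $i$. Node $p$ stores $P_1(\omega_p),\dots,P_\ell(\omega_p)$. Each chunk position is a Reed--Solomon code, so the code is MDS.

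Fix $i$, and let $G_1,\dots,G_\ell$ be the Lagrange basis polynomials for the points $\omega_{i,1},\dots,\omega_{i,\ell}$. The polynomial $P=\sum_sG_sP_s$ has degree less than $d$, and $P(\omega_{i,s})=f_{i,s}$. Node $p$ can compute $P(\omega_p)$. Hence any $d$ parity nodes form a thin set for $f_i$. Spreading the overflow uniformly over these sets serves every $\lambda$ with
\begin{equation}
\kappa\sum_i(\lambda_i-\mu)^+\le M\mu .
\label{eq:inner}
\end{equation}
If $\min_i\lambda_i\ge\mu$, this is the same as \eqref{eq:outer}. It also holds on $\frac MN\cR_\ell$, because $(\rho\lambda_i-\mu)^+\le\rho(\lambda_i-\mu)^+$ for $0\le\rho\le1$.

Finally, put $A=\sum_i\min(\lambda_i,\mu)\le K\mu$. Then \eqref{eq:outer} gives $\sum_i\lambda_i\le A+(N\mu-A)/\kappa\le(K+M/\kappa)\mu$. Equality holds at $(\mu+M\mu/\kappa,\mu,\dots,\mu)$, which satisfies \eqref{eq:inner}.
\end{proof}

\subsection{Any $M$: Unrestricted Number of Chunks}

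When $\ell$ may be chosen freely, the second bound of Theorem~\ref{thm:outer} is tight at every code rate. We use the following result of Ye and Barg~\cite[Construction~3 and Theorem~V.1]{yebarg}. Let $s=\operatorname{lcm}(1,\dots,M)$ and $\ell=s^N$. Over any field of size at least $sN$, there is a linear MDS code with $N$ nodes of $\ell$ chunks, any $K$ of which determine the rest, with the following property. For every $h$ with $K\le h\le N-1$, each node can be recovered from any $h$ other nodes by downloading $\ell/(h-K+1)$ chunks from each. We take the contents of its first $K$ nodes as the files.

\begin{thm}
\label{thm:free}
For all $N>K\ge2$, the service capacity region of this code is the set of nonnegative vectors that satisfy \eqref{eq:cut}. It thus contains the region of every $(N,K,\ell')$ code, for every $\ell'$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:outer}, we only need to serve each $\lambda$ that satisfies \eqref{eq:cut}. Serve rate $\min(\lambda_i,\mu)$ at node $i$, and assume that some $\lambda_i>\mu$, since otherwise we are done. Put $\lambda_j=0$ for the parity nodes. Renumber all nodes so that $u_j=\mu-\lambda_j$ is nonincreasing in $j$. The spare capacity of node $j$ is $r_j=(u_j)^+$, and $r_N=0$.

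Applying \eqref{eq:cut} to the systematic nodes among the last $M+1$ gives $\sum_{j\ge K}u_j\ge0$. Hence $u_K\ge0$, and all overflowing nodes are among the last $M+1$. The total overflow is therefore at most $\sum_{j\ge K}r_j$.

For each $h$ with $K\le h\le N-1$, let nodes $1,\dots,h$ serve overflow requests at rate $(h-K+1)(r_h-r_{h+1})$. If this rate is positive, none of these nodes overflows, so together they can serve any overflowing file. Each of them receives load $r_h-r_{h+1}$. The loads on node $j$ telescope to at most $r_j$. The rates add up to $\sum_{j\ge K}r_j$, which covers the overflow.
\end{proof}

\begin{rem}
For $N\ge2K-1$, the region in Theorem~\ref{thm:free} is the simplex $\sum_i\lambda_i\le(N-K+1)\mu$. Its vertex $((M+1)\mu,0,\dots,0)$ satisfies \eqref{eq:outer} only if $\ell\ge M$. Conversely, $\ell=M$ suffices, because an MSR code from~\cite{pm} with $d=N-1$ serves each vertex.
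\end{rem}

\section{Concluding Remarks}
\label{sec:conclusion}

The factor $K$ in the service capacity region of MDS codes comes from treating nodes as indivisible. With $\ell$ chunks per node, the best possible factor is $1+(K-1)/\ell$. Over a large field, one code attains the whole corresponding region with $O(K+\ell)$ parity nodes, even when no linear MSR code with $\ell$ chunks exists.

Several questions remain. For $2\le\ell\le K-2$, we have located the smallest number of parity nodes that attains $\cR_\ell$ only between $d$ and $\min(\ell+1,40)d$. We have not tried to optimize the constant $40$. The codes of Theorems~\ref{thm:main} and~\ref{thm:read} come from an existence argument, and explicit versions over small fields would be useful. For $\ell=2$ and $\ell=3$, we do not know whether read-only downloads suffice with $O(K)$ parity nodes. Finally, our model charges only for the data sent. A thin set has $K+\ell-1$ nodes instead of $K$, so a fixed cost per contacted node would introduce a tradeoff in the choice of $\ell$.

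\end{document}
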